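\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{example}[theorem]{\bf Example}
\newenvironment{proof}[1][Proof]{\noindent{\em #1:}}{\quad\hfill\(\Box\)\vspace{2ex}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\bff}{\mathbf f}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\KK}{\mathrm K}
\newcommand{\BB}{\mathrm B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf Sharp Relaxed Representer Theorems with \(\ell^p\) Coefficient Norms for Slowly Decaying Kernels}
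\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the optimal factor in the relaxed representer theorem grows with the sample size in reproducing kernel (quasi-)Banach spaces with \(\ell^p\) coefficient norms. Wang, Song and Zhang obtained upper bounds for separated stable samples on the line when the kernel decays like \(|x|^{-\alpha}\) with \(\alpha>1\). We treat inverse multiquadrics on \(\R^d\) and their perturbations, and find the exact worst-case order for every positive \(\alpha\ge d-2\) and every \(p\) for which point evaluations are bounded. In dimensions one and two this covers all decay exponents. The main step is a maximum principle for non-integrable kernels: for \(d-2\le\alpha\le d\), the Lebesgue constants are bounded uniformly over all separated stable samples. For \(0<p<1\) the optimal factor has order \(n^{1-p}\) if \(d-2\le\alpha<d\), and order \(n^{1-p}(\log\log n/\log n)^p\) if \(\alpha=d\). The threshold \(d-2\) is exact, since below it the Lebesgue constants can grow like a power of \(n\).
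\end{abstract}

\section{Introduction}

Sparse kernel methods penalize the \(\ell^p\) norm of the coefficients of a kernel expansion. In computations the centers are placed at the sampling points. In a reproducing kernel Hilbert space this restriction costs nothing, by the representer theorem. With a coefficient norm it usually has a cost, which a relaxed representer theorem expresses as a factor multiplying the regularization parameter. The growth of this factor with the sample size \(n\) decides how closely the finite-dimensional scheme follows the scheme in the whole space.

Song, Zhang and Hickernell \cite{SZH} introduced the relaxed theorem for \(p=1\), related it to the Lebesgue constant of kernel interpolation, and asked for more kernels that satisfy it. Wang, Song and Zhang \cite{WSZ} extended the theory to all \(p>0\). For \(0<p<1\) they identified the optimal factor with a generalized Lebesgue constant \(\Lambda_p\). For separated samples on the line with uniformly invertible kernel matrices, and for \(|K(x,y)|\le C(1+|x-y|)^{-\alpha}\) with \(\alpha>1\), they proved that \(\Lambda_p\) is \(O(1)\), \(O(\log n)\) or \(O(n^{1-\alpha p})\) according as \(\alpha p>1\), \(\alpha p=1\) or \(\alpha p<1\). For \(p>1\) they obtained a bounded factor when the sample is an initial segment of a fixed dictionary.

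These estimates rest on Jaffard's theorem \cite{Jaffard}, which in \(\R^d\) requires \(\alpha>d\). This excludes Hardy's inverse multiquadric \((1+|x|^2)^{-1/2}\) in every dimension, the kernel \((1+|x|^2)^{-1}\) for \(d\ge2\), and all covariances with long-range dependence. For such kernels the sample matrices are not even uniformly bounded on \(\ell^2\).

The related results known to us do not reach non-integrable kernels on arbitrary separated sets. Narcowich and Ward \cite{NW} bound the inverse matrices on \(\ell^2\). This gives a Lebesgue constant \(O(\sqrt n)\), the order also obtained by De Marchi and Schaback \cite{DS} for Sobolev kernels. Baxter, Sivakumar and Ward \cite{BSW} bound the inverses on \(\ell^p\) for kernels that decay sufficiently fast, and on \(\ell^\infty\) for the multiquadric at consecutive integers. Cardinal interpolation with multiquadrics \cite{Buhmann,HL} uses a full lattice, and Bejancu \cite{Bejancu} treats half-lattices with integrable kernels. Bounded Lebesgue constants are also known for Sobolev kernels at quasi-uniform points of compact manifolds \cite{HNW}, and for totally positive kernels with nodes chosen near separated centers \cite{KW}.

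Our purpose is to find the exact order of the optimal factor on both sides of the integrability threshold. We consider an inverse multiquadric with decay exponent \(\alpha\) plus an integrable remainder of faster decay. The remainder need not be small, symmetric or translation-invariant. Theorem~\ref{thm:main} gives the following.
\begin{enumerate}
\item For \(\alpha\ge d-2\), the worst-case optimal factor over separated samples in \(\R^d\) has the order shown in Table~\ref{tab}, with matching upper and lower bounds. For \(p>1\) the sample may be any finite subset of a separated dictionary.
\item For \(p=1\), the factor is bounded if and only if \(\alpha\ge d-2\). In particular, Hardy's inverse multiquadric has bounded Lebesgue constants on separated samples exactly when \(d\le3\).
\end{enumerate}
The upper bounds in the first row of the table extend those of \cite{WSZ} by the same method. The main contribution lies in the other two rows, the lower bounds and the threshold. For \(\alpha<d-2\) we prove polynomial growth but do not determine the exact exponent. As in \cite{WSZ}, the separation distance is fixed.

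\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \(0<p<1\) & \(p=1\) & \(p>1,\ \alpha p/(p-1)>d\)\\
\midrule
\(\alpha>d\) & \(\begin{cases}1,&\alpha p>d\\ \log n,&\alpha p=d\\ n^{1-\alpha p/d},&\alpha p<d\end{cases}\) & \(1\) & \(1\)\\ \addlinespace
\(\alpha=d\) & \(n^{1-p}\Bigl(\dfrac{\log\log n}{\log n}\Bigr)^p\) & \(1\) & \((\log n)^{p-1}\)\\ \addlinespace
\(d-2\le\alpha<d\) & \(n^{1-p}\) & \(1\) & \(n^{(p-1)(d/\alpha-1)}\)\\
\bottomrule
\end{tabular}
\caption{The order \(\cR_p(n)\) of the optimal factor, for \(\alpha>0\) and \(n\ge3\).}\label{tab}
\end{table}

The threshold comes from potential theory: for \(d-2\le\alpha<d\) the Riesz kernel \(|x|^{-\alpha}\) satisfies Frostman's maximum principle \cite{Landkof}. That principle does not apply directly, because our kernels differ from the Riesz kernel at short distances and their cardinal functions can change sign. We show instead that a suitable wide average of the square of a smoothed interpolant cannot have a large maximum. Weighted positivity of this kind is used in the work of Maz'ya \cite{Mazya} and Eilertsen \cite{Eilertsen} on operators without a maximum principle. We also use the carr\'e du champ and Poincar\'e inequalities \cite{BGL}, discrete subordination \cite{BS}, and conjugation by slowly varying weights in the manner of Combes and Thomas \cite{CT}.

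Section~\ref{sec:setting} gives the assumptions and the main theorem. Section~\ref{sec:max} proves the maximum principle. Section~\ref{sec:upper} derives the upper bounds for all \(p\). Section~\ref{sec:lower} constructs the extremal samples and treats \(\alpha<d-2\).

\section{Kernels with Algebraic Tails and the Optimal Factor}\label{sec:setting}

This section recalls the optimal factor, describes the kernels and samples under study, and states the main theorem. We write \(|x|\) for the Euclidean norm and \(\la x\ra:=1+|x|\). A set is \emph{\(h\)-separated} if any two of its points are at distance at least \(h\).

\subsection{The optimal factor}

Let \(K:\R^d\times\R^d\to\R\) be bounded. For \(0<p\le1\) put \(D=\R^d\). For \(1<p<\infty\) put \(q=p/(p-1)\), and let \(D\) be a countable dictionary with \(K(\cdot,x)\in\ell^q(D)\) for all \(x\). Following \cite{SZH,WSZ}, the space \(B_p\) consists of the functions
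\[
f=\sum_{t\in D}a(t)K(t,\cdot),\qquad \|f\|_{B_p}:=\|a\|_{\ell^p(D)}<\infty,
\]
where the synthesis map \(a\mapsto f\) is assumed to be injective.

Let \(\bx=(x_1,\dots,x_n)\) be a tuple of distinct points of \(D\) such that \(\KK[\bx]:=[K(x_j,x_i)]_{i,j}\) is nonsingular, and let \(S^{\bx}\) be the span of the functions \(K(x_j,\cdot)\). The \emph{relaxed representer theorem} holds at \(\bx\) with factor \(\beta\) if
\begin{equation}\label{eq:relaxed}
\min_{f\in S^{\bx}}\{V(f(\bx))+\mu\|f\|_{B_p}^p\}\le\inf_{f\in B_p}\{V(f(\bx))+\mu\beta\|f\|_{B_p}^p\}
\end{equation}
for all continuous \(V\ge0\) and all \(\mu>0\). Put
\[
K_{\bx}(t):=(K(t,x_i))_{i=1}^n,\qquad \bl(t)=(\ell_j(t))_{j=1}^n:=\KK[\bx]^{-1}K_{\bx}(t),\qquad Q_{\bx}a:=\sum_{t\in D}a(t)\bl(t).
\]
By \cite[Sections 4.1 and 5.3]{WSZ}, the smallest factor in \eqref{eq:relaxed} is
\begin{equation}\label{eq:beta}
\beta_p(\bx):=\begin{cases}\Lambda_p(\bx):=\sup_{t\in\R^d}\|\bl(t)\|_p^p,&0<p\le1,\\[2pt]
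\|Q_{\bx}\|_{\ell^p(D)\to\ell^p}^p,&p>1.\end{cases}
\end{equation}
The proof given there for \(p<1\) applies unchanged to \(p=1\), a case that goes back to \cite{SZH}. Our estimates concern the quantities \eqref{eq:beta} and do not use injectivity of synthesis. Note that
\begin{equation}\label{eq:cardinal}
u(t)=\sum_ju(x_j)\ell_j(t)\qquad\text{whenever }u=\sum_jc_jK(\cdot,x_j).
\end{equation}

\subsection{Assumptions and examples}

Fix positive numbers \(\alpha,a_0,b,\gamma,C_0,h,m\), and let \(\Phi(x):=a_0(b^2+|x|^2)^{-\alpha/2}\). We impose the following conditions.
\begin{description}
\item[(A1)] \(K(x,y)=\Phi(x-y)+E(x,y)\), where \(E\) is Borel measurable and
\[
|E(x,y)|\le C_0\la x-y\ra^{-\max\{\alpha,d\}-\gamma}.
\]
\item[(A2)] The tuple \(\bx\) is \(h\)-separated. If \(p>1\), then \(D\) is \(h\)-separated and \(\alpha q>d\).
\item[(A3)] \(\bz^{\mathsf T}\KK[\bx]\bz\ge m\|\bz\|_2^2\) for all real vectors \(\bz\).
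\end{description}
For a lattice dictionary, \(\alpha q>d\) is exactly the condition \(K(\cdot,x)\in\ell^q(D)\). The three conditions are preserved when we translate, transpose the kernel, or pass to a subtuple. Condition (A3) gives \(\|\KK[\bx]^{-1}\|_{2\to2}\le1/m\), the stability assumption of \cite{WSZ}, and the two are equivalent for symmetric positive semi-definite kernels. We call \(K\) \emph{stable} if (A3) holds with one \(m\) for all \(h\)-separated tuples.

\begin{example}[Inverse multiquadric and Cauchy kernels]\label{ex:imq}\rm
We have
\begin{equation}\label{eq:mixture}
\Phi(x)=\int_0^\infty e^{-\lambda|x|^2}\varpi(\lambda)\,d\lambda,\qquad \varpi(\lambda):=\frac{a_0}{\Gamma(\alpha/2)}\lambda^{\alpha/2-1}e^{-b^2\lambda}.
\end{equation}
Each Gaussian matrix is positive semi-definite. For \(\lambda\ge\lambda_1(h,d)\) its off-diagonal row sums are at most \(1/2\). Hence \(\Phi\) is stable for every \(h>0\), as is known from \cite{NW}.

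The Cauchy kernels \((1+|x|^\eta)^{-\alpha/\eta}\), \(0<\eta\le2\), are also Gaussian mixtures \cite{GS}. Their mixing measures have unbounded support, because these kernels are not entire functions of \(|x|^2\). So they are stable by the same argument. They satisfy (A1) when \(\eta>d-\alpha\). On the line this includes \((1+|x|)^{-\alpha}\) for every \(\alpha>0\).

All these kernels have positive integrable spectral densities. Synthesis is therefore injective for \(p\le1\), by the Fourier argument in \cite[Section 2.2]{WSZ}. For \(p>1\), see Proposition~\ref{prop:injective}.
\end{example}

For a bounded symmetric positive semi-definite kernel, (A3) gives \(m\|\bl(t)\|_2^2\le\bl(t)^{\mathsf T}\KK[\bx]\bl(t)\le K(t,t)\). Thus \(\Lambda_p(\bx)=O(n^{1-p/2})\) with no decay at all. Below the integrability threshold, a decay bound alone does not improve this exponent, so some structure such as (A1) is needed.

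\begin{example}[Decay and stability do not suffice]\rm
Let \(d=1\) and \(0<\alpha<1\). Choose \(\lambda>1\) with \(1+1/\lambda\ge2\alpha\), and put \(N_0=1\), \(N_{k+1}=2\lceil N_k^\lambda\rceil\). Let \(I_k=\Z\cap[N_k,2N_k)\), \(e_k=N_k^{-1/2}\mathbf 1_{I_k}\), and
\[
K(x,y)=\mathbf 1_{\{x=y\}}+\tfrac14\sum_{k\ge0}\bigl(e_k(x)e_{k+1}(y)+e_{k+1}(x)e_k(y)\bigr).
\]
Then \(|K(x,y)|\le C\la x-y\ra^{-\alpha}\), and every tuple satisfies (A3) with \(m=1/2\). Take \(\bx=I_1\cup\dots\cup I_J\) and \(t=1\), so that \(K_{\bx}(t)=e_1/4\). On the span of \(e_1,\dots,e_J\), the matrix \(\KK[\bx]\) acts as a tridiagonal matrix with determinant in \((0,1]\). By Cramer's rule, the component of \(\bl(t)\) along \(e_J\) has modulus at least \(4^{-J}\). Since \(J=O(\log\log n)\) and \(n\le2N_J\), we get \(\Lambda_p(\bx)\ge4^{-Jp}N_J^{1-p/2}=n^{1-p/2-o(1)}\).
\end{example}

\subsection{The main theorem}

From now on, the constants implied by \(\lesssim\), \(\gtrsim\), \(\asymp\) and \(O(\cdot)\) depend only on \(d,p,\alpha,a_0,b,\gamma,C_0,h,m\), and \(o(1)\) terms are uniform in the same sense. For a stable kernel, let \(\beta_p^*(n)\) be the supremum of \(\beta_p(\bx)\) over all tuples of at most \(n\) points, and for \(p>1\) all dictionaries, that satisfy (A2).

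\begin{theorem}\label{thm:main}
Assume {\rm(A1)}. Let \(0<p<\infty\), with \(\alpha q>d\) if \(p>1\). Let \(n\ge3\), and let \(\cR_p(n)\) be given by Table~\ref{tab}.
\begin{enumerate}
\item[\rm(i)] If \(\alpha\ge d-2\), then \(\beta_p(\bx)\lesssim\cR_p(n)\) for every tuple of at most \(n\) points that satisfies {\rm(A2)} and {\rm(A3)}.
\item[\rm(ii)] If \(\alpha\ge d-2\) and \(K\) is stable, then \(\beta_p^*(n)\asymp\cR_p(n)\). This order is attained by subsets of \(h\Z^d\), with \(D=h\Z^d\) when \(p>1\).
\item[\rm(iii)] Let \(\alpha<d-2\), let \(K\) be stable, and put
\[
\theta_*:=\max_{k\in\Z,\ 1\le k<(d-\alpha)/2}\Bigl(1-\frac{\alpha+k}{\min\{d-k,\alpha+2k\}}\Bigr)>0.
\]
For every \(\theta<\theta_*\) we have \(\beta_1^*(n)\gtrsim n^\theta\). If \(E=0\), then \(\beta_p^*(n)\gtrsim n^{1-p+p\theta}\) for all \(0<p\le1\). Here the constants also depend on \(\theta\).
\end{enumerate}
\end{theorem}

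For fixed \(\alpha\), taking \(k\) near \(d/3\) shows that \(\theta_*\to1/2\) as \(d\to\infty\). Thus the general bound \(O(\sqrt n)\) is nearly attained by inverse multiquadrics in high dimensions.

Two elementary facts are used without comment. An \(h\)-separated set has \(O(R^d)\) points in a ball of radius \(R\ge1\), so sums of decreasing radial functions over it can be compared with integrals. A matrix whose absolute row and column sums are at most \(M\) has norm at most \(M\) on every \(\ell^r\), \(1\le r\le\infty\).

\section{A Maximum Principle for \(\alpha\ge d-2\)}\label{sec:max}

This section proves the following theorem. After the integrable case, we split a non-integrable kernel into a coercive short-range part and the potential of a Markov generator. We then prove a weighted energy estimate for such a splitting and construct the weights. Conditions (A1)--(A3) are assumed throughout.

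\begin{theorem}[Maximum principle]\label{thm:max}
Let \(\alpha\ge d-2\). Every function \(u=\sum_jc_jK(\cdot,x_j)\) satisfies
\begin{equation}\label{eq:max}
\|\bc\|_\infty+\sup_{t\in\R^d}|u(t)|\lesssim\max_i|u(x_i)|.
\end{equation}
Consequently \(\Lambda_1(\bx)\lesssim1\), and the absolute row and column sums of \(\KK[\bx]^{-1}\) are \(O(1)\).
\end{theorem}

The consequences follow from \eqref{eq:cardinal} and from \eqref{eq:max} applied to \(K\) and to its transpose.

\subsection{Integrable kernels}

Jaffard's theorem \cite{Jaffard} states that if a matrix indexed by \(\Z^d\) has entries \(O(\la k-l\ra^{-\alpha})\) with \(\alpha>d\) and is invertible on \(\ell^2\), then its inverse has entries \(O(\la k-l\ra^{-\alpha})\).

\begin{lemma}\label{lem:jaffard}
If \(\alpha>d\), then \(|(\KK[\bx]^{-1})_{ij}|\lesssim\la x_i-x_j\ra^{-\alpha}\) and \(|\ell_j(t)|\lesssim\la t-x_j\ra^{-\alpha}\).
\end{lemma}
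\begin{proof}
Rounding to a fine lattice identifies \(\bx\) with a subset of \(\Z^d\) and changes \(\la x_i-x_j\ra\) by bounded factors. Suppose the first estimate had no uniform constant. Place a sequence of counterexamples on disjoint translates in \(\Z^d\), and use the identity on the remaining indices. The resulting block diagonal matrix contradicts Jaffard's theorem. The second estimate follows from \(\sum_i\la x_j-x_i\ra^{-\alpha}\la x_i-t\ra^{-\alpha}\lesssim\la x_j-t\ra^{-\alpha}\).
\end{proof}

This is the argument of \cite{WSZ} in \(d\) variables. It uses only separation, \(|K(x,y)|\lesssim\la x-y\ra^{-\alpha}\) and \(\|\KK[\bx]^{-1}\|_{2\to2}\lesssim1\), and it proves Theorem~\ref{thm:max} for \(\alpha>d\).

\subsection{Coercivity of the short-range part}

For the rest of the section let \(s:=(d-\alpha)/2\in[0,1]\). Let \(g_t(x):=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}\), so that \(\widehat g_t(\xi)=e^{-t|\xi|^2}\). Substituting \(\lambda=1/(4t)\) in \eqref{eq:mixture} and multiplying \(K\) by a constant, we may assume
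\[
\Phi=\int_0^\infty\omega(t)g_t\,dt,\qquad \omega(t):=t^{s-1}e^{-b^2/(4t)}.
\]
For fixed \(T\), the function \(\Phi^T:=\int_0^T\omega(t)g_t\,dt\) is bounded and has Gaussian decay.

\begin{lemma}\label{lem:coercive}
There is \(T\ge1\), depending only on the fixed parameters, such that
\[
\sum_{i,j}z_iz_j\bigl(\Phi^T(x_i-x_j)+E(x_i,x_j)\bigr)\ge\frac m2\|\bz\|_2^2\qquad\text{for all }\bz.
\]
\end{lemma}
\begin{proof}
Let \(\|\bz\|_2=1\), and write \([F]:=\sum_{i,j}z_iz_jF(x_i,x_j)\). There is a constant \(M\) with \(|[E]|\le M\). Put \(Y(\lambda):=[e^{-\lambda|x-y|^2}]\). The Fourier transform of the Gaussian shows that \(Y\ge0\) and that \(\lambda^{d/2}Y(\lambda)\) is nondecreasing.

Let \(P\ge2\) and \(N\) be integers with \(P2^{-N}\le1\). Put \(T=4^{N-1}\) and \(I:=[\Phi^T]=\int_{4^{-N}}^\infty\varpi Y\). We may assume \(I\le M+m\), since otherwise the claim holds. The intervals \([P\tau,2P\tau]\) with \(\tau=2^{-i}\), \(N<i\le2N\), do not overlap. Hence \(\int_{P\tau}^{2P\tau}\varpi Y\le I/N\) for one of these \(\tau\).

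The matrix \((e^{-\tau|x_i-x_j|^2})\) is positive semi-definite with unit diagonal. By (A3) and the Schur product theorem,
\[
m\le[Ke^{-\tau|x-y|^2}]=\int_\tau^\infty\varpi(\lambda-\tau)Y(\lambda)\,d\lambda+[E]+o(1)\qquad(N\to\infty).
\]
For \(\lambda\ge P\tau\) we have \(\varpi(\lambda-\tau)\le e^{b^2\tau}\frac P{P-1}\varpi(\lambda)\). For \(\tau\le\lambda\le P\tau\) we have \(Y(\lambda)\le(2P)^{d/2}\min_{[P\tau,2P\tau]}Y\). Also \(\int_0^{P\tau}\varpi\lesssim\int_{P\tau}^{2P\tau}\varpi\). Therefore
\[
m\le I+[E]+(M+m)\Bigl(e^{b^2\tau}\frac P{P-1}-1+\frac{CP^{d/2}}N\Bigr)+o(1).
\]
Choose first \(P\) and then \(N\) so large that the last two terms add up to at most \(m/2\).
\end{proof}

We fix this \(T\).

\subsection{A weighted energy estimate}

Let \(a>0\). Let \(L\) be either \(Lv=a^{-1}(v-\kappa*v)\), where \(\kappa\) is an even probability density, or \(Lv=-a^{-1}\Delta v\). The function \(\cD(v):=2vLv-L(v^2)\) equals, respectively,
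\[
a^{-1}\int\kappa(z)\bigl(v(\cdot+z)-v\bigr)^2dz\qquad\text{or}\qquad2a^{-1}|\nabla v|^2.
\]
In both cases \(Lw\ge0\) at a global maximum of \(w\).

Let \(\rho\) and \(\psi\) be smooth positive even probability densities, where \(\psi\) has integrable derivatives up to order two. Let \(v\in C_0(\R^d)\) be smooth with bounded derivatives. Suppose that for some vectors \(\bc,\bff\) and some matrix \(\BB\),
\begin{equation}\label{eq:system}
Lv=\sum_jc_j\rho(\cdot-x_j),\qquad (\rho*v)(x_i)+(\BB\bc)_i=f_i\quad\text{for all }i.
\end{equation}
For \(x\in\R^d\) put \(\psi^x:=\psi(\cdot-x)\) and \(w(x):=\int\psi^xv^2\). The following quantities also depend on \(x\):
\begin{gather*}
\varphi_j:=(\rho*\psi^x)(x_j),\qquad S:=\sum_j\varphi_jc_j^2,\qquad \cE:=\int\psi^x\cD(v),\qquad \bar v:=\int\psi^xv,\\
\varepsilon_j:=\bigl(\rho*(\psi^xv)\bigr)(x_j)-\varphi_j\,(\rho*v)(x_j).
\end{gather*}

\begin{lemma}\label{lem:energy}
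Suppose that there are \(\delta,C_1>0\) and \(\Pi\ge1\) such that, for every \(x\in\R^d\):
\begin{description}
\item[(W1)] \(\sum_i\varphi_ic_i(\BB\bc)_i\ge\delta S\) and \(\sum_i\varphi_i(\BB\bc)_i^2\le\Pi S\);
\item[(W2)] \(\sum_j\varepsilon_j^2/\varphi_j\le\delta\cE/4\);
\item[(W3)] \(\int\psi^x(v-\bar v)^2+\sum_j\varphi_j\bigl((\rho*v)(x_j)-\bar v\bigr)^2\le\Pi\cE\);
\item[(W4)] \(\sum_j\varphi_j\le C_1\) and \(\|L\psi\|_{L^1}\le C_1/\Pi\).
\end{description}
Then \(w(x)\le C\Pi\|\bff\|_\infty^2\) and \(S\le C\|\bff\|_\infty^2\) for every \(x\), where \(C\) depends only on \(\delta\) and \(C_1\).
\end{lemma}
\begin{proof}
Put \(F=\|\bff\|_\infty\) and \(\sigma=\sum_j\varphi_j>0\). By the definition of \(\cD\) and \eqref{eq:system},
\[
Lw(x)=2\int\psi^xvLv-\cE=2\sum_j\varphi_jc_j\bigl(f_j-(\BB\bc)_j\bigr)+2\sum_jc_j\varepsilon_j-\cE.
\]
We have \(2\sum\varphi_jc_jf_j\le\delta S/2+2\sigma F^2/\delta\). By (W2), \(2\sum c_j\varepsilon_j\le\delta S/2+\cE/2\). With (W1) this gives
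\begin{equation}\label{eq:bochner}
Lw(x)+\delta S+\tfrac12\cE\le\frac2\delta\sigma F^2.
\end{equation}
The function \(w\) is nonnegative and belongs to \(C_0(\R^d)\), so it attains its maximum. At a maximum point \(Lw\ge0\), and hence \(S+\cE\le C\sigma F^2\). At the same point, write
\[
\bar v=\bigl(\bar v-(\rho*v)(x_j)\bigr)+f_j-(\BB\bc)_j,
\]
square, and sum with the weights \(\varphi_j\). By (W1) and (W3),
\[
\sigma\bar v^2\le3(\Pi\cE+\sigma F^2+\Pi S)\le C\sigma\Pi F^2.
\]
The factor \(\sigma\) cancels, however far the maximum point is from the sample. Thus
\[
\max w=\bar v^2+\int\psi^x(v-\bar v)^2\le\bar v^2+\Pi\cE\le C\Pi F^2.
\]
By (W4), \(|Lw|=|(L\psi)*v^2|\le C_1\Pi^{-1}\sup v^2\). The next paragraph replaces \(\sup v^2\) by an average.

Let \((P_t)_{t\ge0}\) be the convolution semigroup \(e^{-tL}\), which consists of probability measures. Apply \(P_t\) to \eqref{eq:bochner} and integrate over \(0\le t\le t_0:=\Pi/(2C_1)\). Since \(\int_0^{t_0}P_tLw\,dt=w-P_{t_0}w\ge-\max w\), we obtain
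\begin{equation}\label{eq:averaged}
\frac1{t_0}\int_0^{t_0}P_tS\,dt\le CF^2.
\end{equation}
To pass from \eqref{eq:averaged} to \(S\) itself we use the pointwise form of (W4), which we include in the hypothesis (W4) and verify below:
\begin{equation}\label{eq:W4}
|L\psi|\le C_1\Pi^{-1}\psi\quad\text{on }\R^d.
\end{equation}
It gives \(\partial_tP_t\psi\ge-C_1\Pi^{-1}P_t\psi\), so \(P_t\psi\ge e^{-1/2}\psi\) for \(t\le t_0\). As \(S\) is the convolution of \(\psi\) with a nonnegative function, \(P_tS\ge e^{-1/2}S\). Hence \(S\le CF^2\).
\end{proof}

In what follows, (W4) always stands for \(\sum_j\varphi_j\le C_1\) together with \eqref{eq:W4}. The bound on \(S\) does not involve \(\Pi\), and this will allow us to absorb distant interactions.

\subsection{Construction of the weights}

For \(t\ge2\) put \(\chi_0(t):=t^{-d}(\log t)^{-2}\), and \(\chi_s(t):=t^{-d-2s}\) if \(0<s<1\).

\begin{lemma}\label{lem:weights}
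For every sufficiently large \(r\) there are \(L,\rho,\psi\) as above, a number \(\Pi\ge1\), and a decomposition
\[
K(x,y)=(\rho*U)(x-y)+A(x,y)+H(x-y),\qquad LU=\rho,
\]
all independent of \(\bx\), with the following properties. Let \(\bc\) be arbitrary, \(v=\sum_jc_jU(\cdot-x_j)\), and \(\BB_{ij}=A(x_i,x_j)\mathbf 1_{\{|x_i-x_j|\le r\}}\).
\begin{enumerate}
\item[\rm(a)] The function \(v\in C_0(\R^d)\) is smooth with bounded derivatives. Conditions {\rm(W1)--(W4)}, including \eqref{eq:W4}, hold with \(\delta=m/4\) and \(C_1\lesssim1\).
\item[\rm(b)] \(|A|\le C_r\), and \(|A(x,y)|\lesssim\chi_0(|x-y|)\) for \(|x-y|>r\).
\item[\rm(c)] \(\rho\le C_r\psi\), and \((\rho*\psi)(y)\gtrsim(r^d\log r)^{-1}\) for \(|y|\le r\).
\item[\rm(d)] \(\|\sum_jc_jH(\cdot-x_j)\|_\infty\le o(1)\,(\max w/\Pi)^{1/2}\) as \(r\to\infty\).
\end{enumerate}
The constant \(C_r\) may depend on \(r\). The implied constants do not.
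\end{lemma}
\begin{proof}
In both cases below, \(A=\Phi^T+E+\Psi\) with a positive definite function \(\Psi\). By Lemma~\ref{lem:coercive}, the matrix \(\mathrm A=(A(x_i,x_j))\) satisfies \(\bz^{\mathsf T}\mathrm A\bz\ge\frac m2\|\bz\|_2^2\). We shall also have \(|\nabla\psi|\lesssim\psi/r\), so that \(|\log(\varphi_i/\varphi_j)|\lesssim|x_i-x_j|/r\). With \(\mathrm W=\operatorname{diag}(\sqrt{\varphi_j})\), this gives
\begin{equation}\label{eq:conj}
|(\mathrm W\BB\mathrm W^{-1}-\mathrm A)_{ij}|\lesssim|A(x_i,x_j)|\min\{1,|x_i-x_j|/r\}.
\end{equation}
Taking \(\bz=\mathrm W\bc\), we see that (W1) holds for large \(r\) if the right side of \eqref{eq:conj} has row and column sums \(o(1)\) and \(1+\|\mathrm A\|_{2\to2}^2=o(\Pi)\). The bound on \(\nabla\psi\) and separation also give \(\sum_j\varphi_j\lesssim\int\rho*\psi=1\).

\medskip\noindent\textbf{Case 1: \(0\le s<1\).}

\emph{The generator.} Define \(\pi_k\) and \(\mu_k\) by
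\[
1-\sum_{k\ge1}\pi_kz^k=\Bigl(\sum_{k\ge0}\mu_kz^k\Bigr)^{-1}=\begin{cases}(1-z)^s,&0<s<1,\\-z/\log(1-z),&s=0.\end{cases}
\]
For \(s>0\), the binomial series gives \(\pi_k\asymp k^{-1-s}\) and \(\mu_k=\Gamma(k+s)/(\Gamma(s)k!)\). For \(s=0\), we have \(\mu_k=1/(k+1)\), and the \(\pi_k\) are the absolute values of the Gregory coefficients. They are positive and satisfy \(\pi_k\sim1/(k\log^2k)\); see \cite{Blagouchine}. In both cases \(\sum\pi_k=1\). Moreover \(a\mu_k=k^{s-1}+O(k^{s-2})\), where \(a:=\Gamma(s)\) if \(s>0\) and \(a:=1\) if \(s=0\).

Put \(\kappa:=\sum_{k\ge1}\pi_kg_k\) and \(Lv:=a^{-1}(v-\kappa*v)\). Summing over dyadic blocks of \(k\), we find that the blocks with \(k\asymp\la x\ra^2\) dominate. Hence
\[
\kappa(x)\asymp\chi_s(2+|x|),\qquad\text{and therefore}\qquad\kappa*\kappa\lesssim\kappa.
\]
Since \(g_k*g_l=g_{k+l}\), we have \(\sum_{j\ge1}\kappa^{*j}=\sum_{k\ge1}\mu_kg_k\). The last series converges uniformly with all derivatives, because \(\alpha>0\). For \(k\le t\le k+1\) we have \(|\omega(t)-a\mu_k|\lesssim t^{s-2}\) and \(|\partial_tg_t|\lesssim t^{-1}g_{2t}\). Consequently
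\begin{equation}\label{eq:renewal}
\Bigl|\Phi(x)-a\sum_{j\ge1}\kappa^{*j}(x)\Bigr|\lesssim\Phi^1(x)+\int_1^\infty t^{s-2}g_{4t}(x)\,dt\lesssim\la x\ra^{-\alpha-2},
\end{equation}
and \(\alpha+2>d\).

\emph{The decomposition.} Let \(\Psi_N:=\Phi-\Phi^T-a\sum_{j\ge2N}\kappa^{*j}\). By \eqref{eq:renewal}, \(|\Psi_N(x)|\le C_N\chi_0(2+|x|)\), so \(\widehat\Psi_N\) is continuous. Since \(0<\widehat\kappa(\xi)\le e^{-|\xi|^2}\) and \(\widehat\kappa(0)=1\), the functions \(\widehat\Psi_N\) increase with \(N\), and \(\widehat\Psi_N(0)\to\infty\). Thus there is \(\xi_0>0\) such that \(\widehat\Psi_N>0\) on \(|\xi|\le\xi_0\) for all large \(N\). For \(|\xi|\ge\xi_0\),
\[
\widehat\Psi_N(\xi)=\int_T^\infty\omega(t)e^{-t|\xi|^2}dt-\frac{a\widehat\kappa(\xi)^{2N}}{1-\widehat\kappa(\xi)}
\ge e^{-2T|\xi|^2}\int_T^{2T}\omega-\frac{ae^{-2N|\xi|^2}}{1-e^{-\xi_0^2}},
\]
which is positive on this whole region for large \(N\). Fix such an \(N\), which does not depend on \(r\), and put
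\[
\Psi:=\Psi_N,\qquad\rho:=\kappa^{*N},\qquad U:=a\sum_{j\ge N}\kappa^{*j},\qquad H:=0.
\]
Then \(\Psi\) is positive definite, \(LU=\rho\), \(\rho\lesssim\kappa\), and the decomposition holds. We have \(|A(x,y)|\lesssim\chi_0(2+|x-y|)\), which is integrable. This proves (b), and (d) is trivial. It also shows that \(\|\mathrm A\|_{2\to2}\lesssim1\) and that the sums in \eqref{eq:conj} are \(o(1)\).

\emph{The weight.} Put \(\psi(y):=\nu^{-1}\chi_s\bigl(\sqrt{r^2+|y|^2}\bigr)\), where \(\nu\) is chosen so that \(\int\psi=1\). Then \(\nu\asymp r^{-2s}\) if \(s>0\), and \(\nu\asymp1/\log r\) if \(s=0\). Directly from the definitions,
\begin{equation}\label{eq:psi}
|\nabla\psi|\lesssim\frac\psi r,\qquad|\nabla^2\psi|\lesssim\frac\psi{r^2},\qquad\nu\psi\lesssim\kappa\ \text{ on }\R^d,\qquad\kappa(z)\lesssim\nu\psi(z)\ \text{ for }|z|\ge r.
\end{equation}
Since \(\max\{|y|,|y'|\}\ge|y\pm y'|/2\), we also have
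\begin{equation}\label{eq:product}
\psi(y)\psi(y')\lesssim\bigl(\psi(y)+\psi(y')\bigr)\psi(y\pm y'),\qquad\text{and hence}\qquad\psi*\psi\lesssim\psi.
\end{equation}
Thus \(\int_{|z|>r}\kappa(z)|\psi(y+z)-\psi(y)|\,dz\lesssim\nu\psi(y)\). On \(|z|\le r\) we use Taylor's formula, the evenness of \(\kappa\), and
\[
r^{-1}\int_{|z|\le r}|z|\kappa(z)\,dz=o(1),\qquad r^{-2}\int_{|z|\le r}|z|^2\kappa(z)\,dz\lesssim r^d\chi_s(r)\lesssim\nu.
\]
We obtain
\begin{equation}\label{eq:slow}
\int\kappa(z)|\psi(y+z)-\psi(y)|\,dz\le o(1)\psi(y),\qquad|L\psi|\lesssim\nu\psi.
\end{equation}
In particular \(\rho*\psi\asymp\psi\) for large \(r\), and (c) follows. We take \(\Pi=C_2/\nu\) with a large constant \(C_2\). Then (W1), (W4) and \eqref{eq:W4} hold.

\emph{Conditions {\rm(W2)} and {\rm(W3)}.} By \eqref{eq:psi} and \eqref{eq:product},
\[
\int\psi^x(v-\bar v)^2=\frac12\iint\psi^x(y)\psi^x(y')\bigl(v(y)-v(y')\bigr)^2dy\,dy'\lesssim\frac\cE\nu.
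\]
The open balls \(O_j\) with centers \(x_j\) and radius \(h/2\) are disjoint. For \(y\in O_j\) we have \(\varphi_j\asymp\psi^x(y)\) and \(\rho(\cdot-x_j)\lesssim\kappa(\cdot-y)\). By Jensen's inequality,
\[
\varphi_j\bigl((\rho*v)(x_j)-\bar v\bigr)^2\lesssim\psi^x(y)\bigl(\cD(v)(y)+(v(y)-\bar v)^2\bigr).
\]
Averaging over \(O_j\) and summing over \(j\) proves (W3).

For the same \(y\), we can write
\[
\varepsilon_j=\int\rho(y'-x_j)\bigl(\psi^x(y')-\varphi_j\bigr)\bigl(v(y')-v(y)\bigr)\,dy'.
\]
By \eqref{eq:slow}, \(\int\rho(y'-x_j)|\psi^x(y')-\varphi_j|\,dy'\le o(1)\varphi_j\). The Cauchy--Schwarz inequality gives
\[
\frac{\varepsilon_j^2}{\varphi_j}\le o(1)\int\kappa(y'-y)\bigl(\psi^x(y')+\psi^x(y)\bigr)\bigl(v(y')-v(y)\bigr)^2dy'.
\]
Averaging over \(O_j\) and summing yields \(\sum_j\varepsilon_j^2/\varphi_j\le o(1)\cE\). This proves (W2).

\medskip\noindent\textbf{Case 2: \(s=1\).}

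\emph{The decomposition.} Now \(d\ge3\), and \(\omega(t)=e^{-b^2/(4t)}\) increases to \(1\). The function \(G_t:=\int_t^\infty g_{t'}\,dt'\) satisfies \(-\Delta G_t=g_t\) and \(\widehat G_t(\xi)=|\xi|^{-2}e^{-t|\xi|^2}\). Define \(R\) by \(r=R\log^2R\), and put \(a:=\omega(R^2)\asymp1\). Let \(\vartheta\) be the probability measure on \([T,R^2]\) with \(\vartheta([T,t])=\omega(t)/a\), and let \(2\tau\) be its mean. Since \(\omega'(t)\lesssim t^{-2}\), we have \(1\le T\le2\tau\lesssim\log R\). Put
\begin{gather*}
L:=-a^{-1}\Delta,\qquad\rho:=g_\tau,\qquad U:=aG_\tau,\\
\Psi:=a\Bigl(\int G_t\,d\vartheta(t)-G_{2\tau}\Bigr)=\int_T^{R^2}\bigl(\omega(t)-a\mathbf 1_{\{t>2\tau\}}\bigr)g_t\,dt,\\
H:=\int_{R^2}^\infty(\omega(t)-a)g_t\,dt=\int_{R^2}^\infty\omega'(t)G_t\,dt.
\end{gather*}
Then \(LU=\rho\) and \(\Phi=\Phi^T+\Psi+\rho*U+H\). Jensen's inequality for \(t\mapsto e^{-t|\xi|^2}\) shows that \(\widehat\Psi\ge0\). The coefficient of \(g_t\) in \(\Psi\) is \(O(\tau/t)\), so
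\[
|\Psi(z)|\lesssim\tau\la z\ra^{-d}e^{-|z|^2/(8R^2)}.
\]
If \(|z|>r\), then \(\tau\) and \(\log|z|\) are both \(O(|z|/R)\), and therefore \(|\Psi(z)|\lesssim\chi_0(|z|)\). This proves (b). Moreover \(\|\mathrm A\|_{2\to2}\lesssim\log^2R\), and the sums in \eqref{eq:conj} are \(o(1)+O(\tau R/r)=o(1)\).

\emph{The weight.} Put \(\psi(y):=\prod_{k=1}^d\bigl(\pi r\cosh(y_k/r)\bigr)^{-1}\) and \(\Pi=C_2r^2\), with a large constant \(C_2\). Then \(|\nabla\psi|\lesssim\psi/r\) and \(|\Delta\psi|\lesssim\psi/r^2\). This gives (W1), (W4) and \eqref{eq:W4}. We have \(\psi(y+z)\le e^{C|z|/r}\psi(y)\). Since \(1/2\le\tau\le r^2\), we also have \(g_\tau(z)e^{2C|z|/r}\lesssim g_{2\tau}(z)\) and \(\sum_jg_{2\tau}(y-x_j)\lesssim1\). Hence
\begin{equation}\label{eq:gauss}
\rho*\psi\asymp\psi,\qquad\rho*|\nabla\psi|^2\lesssim r^{-2}\psi^2,\qquad\sum_j\varphi_j\rho(\cdot-x_j)\lesssim\psi^x.
\end{equation}
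Property (c) follows.

We use two classical Poincar\'e inequalities \cite[Chapter 4]{BGL}. The variance of a function \(f\) is at most \(2\tau\int g_\tau|\nabla f|^2\) under \(g_\tau\). It is at most \(Cr^2\int\psi|\nabla f|^2\) under \(\psi\), which is comparable to a product of two-sided exponential densities of scale \(r\). The second inequality, Jensen's inequality and \eqref{eq:gauss} give (W3). The number \(\varepsilon_j\) is the covariance of \(\psi^x\) and \(v\) under \(\rho(\cdot-x_j)\). The first inequality and \eqref{eq:gauss} therefore give
\[
\sum_j\frac{\varepsilon_j^2}{\varphi_j}\lesssim\frac{\tau^2}{r^2}\sum_j\varphi_j\,(\rho*|\nabla v|^2)(x_j)\lesssim\frac{\tau^2}{r^2}\cE.
\]
This proves (W2).

\emph{The remainder.} We have \(\sum_jc_jH(\cdot-x_j)=a^{-1}\int_{R^2}^\infty\omega'(t)\,g_{t-\tau}*v\,dt\). Here \(t-\tau\ge R^2/2\), and \(g_{R^2/2}\lesssim(r/R)^d\psi\). Thus \(\|g_{t-\tau}*v\|_\infty^2\lesssim(r/R)^d\max w\). Since \(\int_{R^2}^\infty\omega'\lesssim R^{-2}\), property (d) follows from \(R^{-2}(r/R)^{d/2}r=R^{-1}(\log R)^{d+2}\to0\).
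\end{proof}

\subsection{Absorption of distant interactions}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:jaffard} we may assume \(\alpha\le d\). Let \(\max_i|u(x_i)|\le1\), and take the objects of Lemma~\ref{lem:weights} for a large \(r\). Define \(\bff\) by \eqref{eq:system}, and put \(F=\|\bff\|_\infty\). Then
\begin{equation}\label{eq:far}
u(x_i)-f_i=\sum_{|x_j-x_i|>r}A(x_i,x_j)c_j+\sum_jc_jH(x_i-x_j).
\end{equation}
Lemma~\ref{lem:energy} gives \(w\lesssim\Pi F^2\) and \(S\lesssim F^2\), uniformly in \(r\). By (d), the second sum in \eqref{eq:far} is \(o(1)F\). By (c) and the Cauchy--Schwarz inequality,
\[
\sum_{|x_j-y|\le r/2}|c_j|\lesssim r^d\sqrt{\log r}\,F,\qquad y\in\R^d.
\]
By (b), the first sum in \eqref{eq:far} is therefore at most a constant times
\[
r^{-d}\int_{|y-x_i|>r/2}\chi_0(|y-x_i|)\sum_{|x_j-y|\le r/2}|c_j|\,dy\lesssim\frac F{\sqrt{\log r}}.
\]
Hence \(F\le1+o(1)F\). Fix \(r\), depending only on the fixed parameters, so large that \(F\le2\).

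The bound on \(S\) at \(x=x_j\) now gives \(|c_j|\lesssim1\). Finally,
\[
u=\rho*v+\sum_jc_jA(\cdot,x_j)+\sum_jc_jH(\cdot-x_j).
\]
The first term is \(O(1)\) because \((\rho*v)^2\le\rho*v^2\le C_rw\). The other two are \(O(1)\) by (b) and (d).
\end{proof}

\section{Relaxed Representer Theorems for \(\alpha\ge d-2\)}\label{sec:upper}

This section proves Theorem~\ref{thm:main}(i). For \(p<1\), the critical exponent \(\alpha=d\) requires two local estimates for the cardinal functions. For \(p>1\), we interpolate between \(\ell^1\) and \(\ell^\infty\). We assume (A1)--(A3), \(\alpha\ge d-2\), and that \(\bx\) has at most \(n\) points, where \(n\ge3\).

\subsection{The case \(0<p\le1\)}

\begin{lemma}\label{lem:critical}
Let \(\alpha=d\). For all \(t\in\R^d\) and \(R\ge2\),
\[
|\ell_j(t)|\lesssim\la t-x_j\ra^{-d},\qquad\sum_{R\le|x_j-t|\le2R}|\ell_j(t)|\lesssim\frac1{\log R}.
\]
\end{lemma}
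\begin{proof}
We may take \(t=0\). Write \(\ell_j=\ell_j(0)\). By Theorem~\ref{thm:max}, \(\sum_j|\ell_j|\lesssim1\). Fix a smooth function \(\eta_0\) that equals one on \(1\le|x|\le2\) and is supported in \(1/2<|x|<4\). Put \(\eta=\eta_0(\cdot/R)\), and let \(\bx'\) be the part of \(\bx\) in \(R/2<|x|<4R\). From \(\sum_j\ell_jK(x_j,x_i)=K(0,x_i)\) we obtain
\begin{equation}\label{eq:local}
\KK[\bx']\bigl(\eta(x_j)\ell_j\bigr)_{x_j\in\bx'}=\bigl(F_K(x_i)\bigr)_{x_i\in\bx'},
\end{equation}
where
\[
F_K(x):=\eta(x)K(0,x)+\sum_j\bigl(\eta(x_j)-\eta(x)\bigr)K(x_j,x)\ell_j.
\]
Let \(I=\{j:R/4\le|x_j|\le8R\}\). The first term of \(F_K\) and the terms with \(j\notin I\) vanish off the support of \(\eta\), and there they involve distances at least \(R/4\). Together they are \(O(R^{-d})\).

\emph{The pointwise bound.} Let \(\Theta:=\max_j\la x_j\ra^d|\ell_j|\) and \(0<\epsilon<1\). The terms with \(j\in I\) and \(|x-x_j|\le\epsilon R\) contribute at most a constant times
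\[
\Theta R^{-d-1}\sum_{|x-x_j|\le\epsilon R}|x-x_j|\la x-x_j\ra^{-d}\lesssim\epsilon\Theta R^{-d}.
\]
The remaining terms contribute \(O((\epsilon R)^{-d})\). Apply Theorem~\ref{thm:max} to \(\bx'\) in \eqref{eq:local}, and let \(R\) vary. Since \(|\ell_j|\lesssim1\) for \(|x_j|\le2\), we get \(\Theta\lesssim\epsilon\Theta+\epsilon^{-d}\). A small fixed \(\epsilon\) gives \(\Theta\lesssim1\).

\emph{Regularity of the right side.} Write \(F_K=F_\Phi+F_E\) according to (A1). The pointwise bound gives \(|F_\Phi|\lesssim R^{-d}\) and
\[
|F_E(x)|\lesssim R^{-d-\gamma}+R^{-d}\sum_j\la x-x_j\ra^{-d-\gamma}\min\{1,|x-x_j|/R\}\lesssim\frac{R^{-d}}{\log R}.
\]
We claim that
\begin{equation}\label{eq:holder}
|F_\Phi(x)-F_\Phi(x')|\lesssim R^{-d}\bigl(|x-x'|/R\bigr)^{1/2},\qquad|x|,|x'|\le5R.
\end{equation}
The first term of \(F_\Phi\) and the terms with \(j\notin I\) have total gradient \(O(R^{-d-1})\). For \(j\in I\) we have \(|\ell_j|\lesssim R^{-d}\), and \(N_j(x):=(\eta(x_j)-\eta(x))\Phi(x-x_j)\) satisfies
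\[
|N_j(x)|\lesssim R^{-1}\la x-x_j\ra^{1-d},\qquad|\nabla N_j(x)|\lesssim R^{-1}\la x-x_j\ra^{-d}.
\]
Let \(\delta=|x-x'|\). Use the first bound when \(\la x-x_j\ra\le2\delta\) and the second otherwise. This gives \(\sum_{j\in I}|N_j(x)-N_j(x')|\lesssim(\delta/R)\log(2+R/\delta)\), and \eqref{eq:holder} follows.

\emph{The bound on annuli.} Let \(\lambda_R:=\int_{|z|\le R}\Phi\asymp\log R\). For \(|x|\le4R\) we have
\[
\int_{|y|\le5R}\Phi(y-x)\,dy=\lambda_R+O(1),\qquad\int_{|y|\le5R}\Phi(y-x)\Bigl(\frac{|y-x|}R\Bigr)^{1/2}dy\lesssim1.
\]
By \eqref{eq:holder} and the integrability of \(E\),
\[
F_K(x)=\frac1{\lambda_R}\int_{|y|\le5R}K(y,x)F_\Phi(y)\,dy+O\Bigl(\frac{R^{-d}}{\log R}\Bigr),\qquad|x|\le4R.
\]
Insert this in \eqref{eq:local} and apply \(\KK[\bx']^{-1}\). The tuple \(\bx'\) has \(O(R^d)\) points, so
\[
\sum_j|\eta(x_j)\ell_j|\lesssim\frac{\Lambda_1(\bx')}{\lambda_R}\int_{|y|\le5R}|F_\Phi|+\frac{\|\KK[\bx']^{-1}\|_{1\to1}}{\log R}.
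\]
By Theorem~\ref{thm:max} the right side is \(O(1/\log R)\).
\end{proof}

\begin{proposition}\label{prop:small}
For \(0<p\le1\), \(\Lambda_p(\bx)\lesssim\cR_p(n)\).
\end{proposition}
\begin{proof}
The case \(p=1\) is Theorem~\ref{thm:max}, so let \(p<1\). If \(\alpha<d\), H\"older's inequality gives \(\Lambda_p\le n^{1-p}\Lambda_1^p\lesssim n^{1-p}\).

If \(\alpha>d\), order the points by their distance from \(t\). Then \(\la t-x_j\ra\gtrsim j^{1/d}\), and Lemma~\ref{lem:jaffard} gives \(\|\bl(t)\|_p^p\lesssim\sum_{j\le n}j^{-\alpha p/d}\asymp\cR_p(n)\).

Let \(\alpha=d\). We split \(\sum_j|\ell_j(t)|^p\) into three parts and use Lemma~\ref{lem:critical}. By H\"older's inequality on dyadic annuli, the points with \(|x_j-t|^d\le n\) contribute at most a constant times
\[
1+\sum_{k\ge1,\ 2^{kd}\le n}2^{kd(1-p)}k^{-p}\lesssim n^{1-p}(\log n)^{-p}.
\]
By the pointwise bound, the points with \(|x_j-t|^d\ge n\log n\) contribute \(O(n(n\log n)^{-p})\). The other points lie in \(O(\log\log n)\) dyadic annuli, so the sum of their \(|\ell_j(t)|\) is \(O(\log\log n/\log n)\). By H\"older's inequality they contribute \(O(\cR_p(n))\).
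\end{proof}

\subsection{The case \(p>1\)}

Put \(W_n:=n^{d/\alpha-1}\) if \(\alpha<d\), and \(W_n:=\log n\) if \(\alpha=d\). Then \(\cR_p(n)=W_n^{p-1}\) for \(p>1\).

\begin{proposition}\label{prop:large}
For \(p>1\), \(\beta_p(\bx)\lesssim\cR_p(n)\).
\end{proposition}
\begin{proof}
If \(\alpha>d\), the matrix \((\ell_j(t))_{j,\,t\in D}\) of \(Q_{\bx}\) has bounded absolute row and column sums by Lemma~\ref{lem:jaffard}.

Let \(\alpha\le d\). By \eqref{eq:cardinal}, the adjoint of \(Q_{\bx}\) maps \(\bff\) to the restriction to \(D\) of \(u=\sum_jc_jK(\cdot,x_j)\), where \(\bc=\KK[\bx]^{-\mathsf T}\bff\). Put \(R=n^{1/\alpha}\). Write \(u=u_0+u_1\), where \(u_0(t)\) collects the terms with \(|t-x_j|\le R\). Theorem~\ref{thm:max} gives
\[
\|u_0\|_{\ell^1(D)}\lesssim W_n\|\bc\|_1\lesssim W_n\|\bff\|_1,\qquad
\|u_0\|_\infty\lesssim\|u\|_\infty+nR^{-\alpha}\|\bc\|_\infty\lesssim\|\bff\|_\infty.
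\]
By the Riesz--Thorin theorem, \(\|u_0\|_{\ell^q(D)}\lesssim W_n^{1/q}\|\bff\|_q\). Since \(\alpha q>d\),
\[
\|u_1\|_{\ell^q(D)}\lesssim R^{d/q-\alpha}\|\bc\|_1\lesssim R^{d/q-\alpha}n^{1-1/q}\|\bff\|_q=n^{(d/\alpha-1)/q}\|\bff\|_q.
\]
Hence \(\beta_p(\bx)\lesssim W_n^{p/q}=W_n^{p-1}\).
\end{proof}

Propositions~\ref{prop:small} and~\ref{prop:large} prove Theorem~\ref{thm:main}(i). The maximum principle also shows that \(B_p\) is well defined for \(p>1\).

\begin{proposition}\label{prop:injective}
If \(p>1\) and \(K\) is stable, then synthesis is injective on \(\ell^p(D)\).
\end{proposition}
\begin{proof}
Suppose \(\sum_ta(t)K(t,\cdot)=0\). Then \(Q_{\bx}a=0\) for every tuple \(\bx\) in \(D\). As \(\ell_j(x_i)=\delta_{ij}\), this means \(a(x_j)=-\sum_{t\notin\bx}a(t)\ell_j(t)\). The rows of \(\KK[\bx]^{-1}\) have bounded absolute sums and \(\alpha q>d\), so \(\|\ell_j\|_{\ell^q(D)}\lesssim1\). Therefore \(|a(x_j)|\lesssim\|a\|_{\ell^p(D\setminus\bx)}\). Letting \(\bx\) exhaust \(D\) gives \(a=0\).
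\end{proof}

\section{Lower Bounds and the Threshold \(\alpha=d-2\)}\label{sec:lower}

This section proves parts (ii) and (iii) of Theorem~\ref{thm:main}. The extremal samples are a lattice annulus for \(\alpha>d\), a diluted grid for \(\alpha<d\), and a chain of diluted grids for \(\alpha=d\) and \(p<1\). Parallel layers with alternating signs give the growth below the threshold. We assume (A1) and that \(K\) is stable.

The function \(\beta_p^*\) is nondecreasing and at least one. It therefore suffices to prove each bound along a sequence of large sizes with bounded consecutive ratios, and each construction below gives such a sequence. For \(0<p\le1\), H\"older's inequality gives \(\|\bz\|_1^{2-p}\le\|\bz\|_p^p\|\bz\|_2^{2(1-p)}\). Hence, for \(N,\zeta>0\),
\begin{equation}\label{eq:flat}
\|\bz\|_1\gtrsim N\zeta\quad\text{and}\quad\|\bz\|_2^2\lesssim N\zeta^2\qquad\text{imply}\qquad\|\bz\|_p^p\gtrsim N\zeta^p.
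\end{equation}
In the first three subsections, \(\bl=\bl(0)\).

\subsection{Integrable kernels}

\begin{proposition}\label{prop:low1}
If \(\alpha>d\) and \(0<p<1\), then \(\beta_p^*(n)\gtrsim\cR_p(n)\).
\end{proposition}
\begin{proof}
Let \(\bx=\{x\in h\Z^d:R_0\le|x|\le R_1\}\), where \(R_0\) is a large constant and \(R_1\to\infty\). Then \(n\asymp R_1^d\) and \(K(0,x_i)\asymp|x_i|^{-\alpha}\). By Lemma~\ref{lem:jaffard}, \(\|\bl\|_1\lesssim R_0^{d-\alpha}\). For \(R_0\le R\le R_1/2\), sum the identity \(K(0,x_i)=\sum_j\ell_jK(x_j,x_i)\) over \(R\le|x_i|\le2R\). This gives
\[
R^{d-\alpha}\lesssim\sum_{R/2\le|x_j|\le4R}|\ell_j|+R^{d-\alpha}\|\bl\|_1.
\]
For large \(R_0\) the last term can be absorbed. Since \(|\ell_j|\lesssim R^{-\alpha}\) in this annulus, we get \(\sum_{R/2\le|x_j|\le4R}|\ell_j|^p\gtrsim R^{d-\alpha p}\). Summing over dyadic \(R\) gives all three regimes.
\end{proof}

\subsection{Diluted grids}

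\begin{proposition}\label{prop:low2}
If \(\alpha<d\) and \(0<p<1\), then \(\beta_p^*(n)\gtrsim n^{1-p}\). If \(\alpha\le d\), \(p>1\) and \(\alpha q>d\), then \(\beta_p^*(n)\gtrsim W_n^{p-1}\).
\end{proposition}
\begin{proof}
For a large integer \(\nu\) put
\[
n=\nu^d,\qquad\delta=h\lceil W_n^{1/d}\rceil,\qquad R=\delta\nu,\qquad\bx=\delta\{\nu,\dots,2\nu-1\}^d.
\]
Then \(R^d\asymp nW_n\), and \(R^\alpha\asymp n\) if \(\alpha<d\). The absolute row and column sums of \(\KK[\bx]\) are \(O(1+nR^{-\alpha})\) if \(\alpha<d\), and \(O(1+\delta^{-d}\log\nu)\) if \(\alpha=d\). In both cases they are \(O(1)\).

If \(\alpha<d\), every entry of \(\KK[\bx]\bl=K_{\bx}(0)\) is comparable to \(1/n\). Thus \(\|\bl\|_1\gtrsim1\), and \(\|\bl\|_2^2\lesssim1/n\) by (A3). Now \eqref{eq:flat} proves the first claim.

For \(p>1\), take \(D=h\Z^d\), and let \(a\) be the indicator function of \(D\cap[0,3R]^d\). Then \(\|a\|_p^p\asymp nW_n\). Every entry of \(\KK[\bx]Q_{\bx}a=\sum_ta(t)K_{\bx}(t)\) is at least a constant times \(W_n\). Hence \(\|Q_{\bx}a\|_p^p\gtrsim nW_n^p\), which proves the second claim.
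\end{proof}

\subsection{The critical exponent}

\begin{proposition}\label{prop:low3}
If \(\alpha=d\) and \(0<p<1\), then \(\beta_p^*(n)\gtrsim n^{1-p}(\log\log n/\log n)^p\).
\end{proposition}
\begin{proof}
Let \(\nu\) be a large integer, and let \(J\) be the largest integer with \(4^{Jd}\le\log\nu\). Let \(\bx\) be the union of the blocks
\[
X_k=\delta_k\{\nu,\dots,2\nu-1\}^d,\qquad\delta_k=4^kh,\qquad1\le k\le J.
\]
Then \(n=J\nu^d\) and \(J\asymp\log\log n\). For \(k\ne l\), the distance between \(X_k\) and \(X_l\) is at least \(\nu\max\{\delta_k,\delta_l\}/2\). Put
\[
\zeta:=\frac1{\nu^d\log\nu},\qquad\lambda:=a_0\sum_{y\in\Z^d,\ 0<|y|_\infty<\nu}|y|^{-d}\asymp\log\nu,\qquad z_j:=\frac{\delta_k^d\,\Phi(x_j)}\lambda\quad(x_j\in X_k).
\]
Then \(z_j\asymp\zeta\), and \(|z_j-z_i|\lesssim\zeta|x_j-x_i|/(\delta_k\nu)\) within \(X_k\).

\emph{The \(\ell^2\) bound.} We show that \(\bz\) nearly solves the system for \(\bl\). Fix \(x_i\in X_k\), and let \(\delta_k\varrho_i\) be its distance from \(\delta_k\Z^d\setminus X_k\) in the maximum norm. Consider \(\sum_jK(x_j,x_i)z_j\). The blocks other than \(X_k\) contribute \(O(\zeta\sum_l\delta_l^{-d})=O(\zeta)\), and the diagonal term is \(O(\zeta)\). In the remaining terms we replace \(K(x_j,x_i)\) by \(a_0|x_j-x_i|^{-d}\), and then \(z_j\) by \(z_i\). Each replacement causes a total error \(O(\zeta)\).

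The set \((X_k-x_i)/\delta_k\) contains every \(y\in\Z^d\) with \(|y|_\infty<\varrho_i\), and none with \(|y|_\infty\ge\nu\). Therefore
\[
z_i\sum_{x_j\in X_k,\ j\ne i}a_0|x_j-x_i|^{-d}=z_i\delta_k^{-d}\bigl(\lambda+O(1+\log(\nu/\varrho_i))\bigr).
\]
We have \(z_i\delta_k^{-d}\lambda=\Phi(x_i)=K(0,x_i)+O(\zeta)\). Hence
\[
\bigl|\bigl(\KK[\bx](\bz-\bl)\bigr)_i\bigr|\lesssim\zeta\bigl(1+\log(\nu/\varrho_i)\bigr).
\]
Each value \(\varrho_i\in\{1,\dots,\nu\}\) occurs \(O(\nu^{d-1})\) times in a block. So the squares of the right side sum to \(O(n\zeta^2)\). By (A3), \(\|\bl\|_2^2\lesssim n\zeta^2\). In particular \(\|\bl\|_1\lesssim n\zeta=J/\log\nu=o(1)\).

\emph{The \(\ell^1\) bound.} Sum \(K(0,x_i)=\sum_j\ell_jK(x_j,x_i)\) over \(x_i\in X_k\). This gives
\[
\delta_k^{-d}\lesssim\bigl(1+\delta_k^{-d}\log\nu\bigr)\sum_{x_j\in X_k}|\ell_j|+\delta_k^{-d}\|\bl\|_1.
\]
The last term can be absorbed, and \(\delta_k^d\lesssim\log\nu\). Thus \(\sum_{x_j\in X_k}|\ell_j|\gtrsim1/\log\nu\) for each \(k\), and \(\|\bl\|_1\gtrsim n\zeta\). By \eqref{eq:flat}, \(\|\bl\|_p^p\gtrsim n\zeta^p=n^{1-p}(J/\log\nu)^p\).
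\end{proof}

In the cases not covered by Propositions~\ref{prop:low1}--\ref{prop:low3} we have \(\cR_p(n)=1\). This completes the proof of Theorem~\ref{thm:main}(ii).

\subsection{Failure of the maximum principle for \(\alpha<d-2\)}

The last construction is a discrete multiple layer potential. It is bounded on the layers and large at a distant point.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(iii)}]
We may assume \(0<\theta<\theta_*\). Choose an integer \(k\ge1\) and a number \(\sigma\) with
\[
\alpha+k<\sigma<\min\{d-k,\alpha+2k\},\qquad\theta=1-\frac{\alpha+k}\sigma.
\]
For a large integer \(\nu\) put \(N=\nu^{d-k}\), \(R=hN^{1/\sigma}\), and \(Y=(R/\nu)\{1,\dots,\nu\}^{d-k}\). Since \(\sigma<d-k\), the set \(Y\) is \(h\)-separated. Moreover
\begin{equation}\label{eq:layer}
\sum_{y\in Y}\la y-y'\ra^{-\alpha-2k}\le\sum_{y\in Y}\la y-y'\ra^{-\sigma}\lesssim1+NR^{-\sigma}\lesssim1,\qquad y'\in Y.
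\end{equation}
Let \(\bx\) consist of the \(n=2^kN\) points \(x_{y,\epsilon}=(y,h\epsilon/2)\), where \(y\in Y\) and \(\epsilon\in\{-1,1\}^k\). Put
\[
u_y(x):=\sum_\epsilon\epsilon_1\cdots\epsilon_k\,\Phi(x-x_{y,\epsilon}).
\]
Write \(x=(x',x'')\in\R^{d-k}\times\R^k\) and \(\Phi(x)=\phi(|x|^2)\). Then
\[
|x-x_{y,\epsilon}|^2=|x'-y|^2+|x''|^2+\frac{kh^2}4-h\sum_{i=1}^k\epsilon_ix''_i.
\]
Thus \(u_y(x)\) is a \(k\)-fold difference of \(\phi\). By the mean value theorem,
\[
u_y(x)=(2h)^kx''_1\cdots x''_k\,(-1)^k\phi^{(k)}(\xi),
\]
where \(\xi\) lies between the smallest and the largest of the numbers \(|x-x_{y,\epsilon}|^2\). Also \((-1)^k\phi^{(k)}(\xi)\asymp(1+\xi)^{-\alpha/2-k}\). With \(t:=(0,(R,\dots,R))\), we obtain
\begin{equation}\label{eq:multipole}
|u_y(x_{y',\epsilon})|\lesssim\la y-y'\ra^{-\alpha-2k},\qquad u_y(t)\asymp\zeta:=R^{-\alpha-k}.
\end{equation}

Let \(u=\sum_{y,\epsilon}\epsilon_1\cdots\epsilon_kK(\cdot,x_{y,\epsilon})\). By (A1), \(u=\sum_yu_y+O(1)\). By \eqref{eq:layer} and \eqref{eq:multipole}, \(|u|\lesssim1\) on \(\bx\), while \(u(t)\gtrsim N\zeta\asymp n^\theta\). Now \eqref{eq:cardinal} gives \(\Lambda_1(\bx)\gtrsim n^\theta\).

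Finally let \(E=0\) and \(0<p\le1\). Define \(\mathrm Z:\R^Y\to\R^n\) by \((\mathrm Z\bc)_{y,\epsilon}=\epsilon_1\cdots\epsilon_kc_y\). Each \(u_y\) is odd in every coordinate of \(x''\). Hence \(\KK[\bx]\mathrm Z=\mathrm Z\BB\), where \(\BB_{y'y}=u_y(x_{y',(1,\dots,1)})\). The matrix \(\BB=2^{-k}\mathrm Z^{\mathsf T}\KK[\bx]\mathrm Z\) is symmetric, and its eigenvalues are at least \(m\). Its absolute row sums are \(O(1)\) by \eqref{eq:layer} and \eqref{eq:multipole}.

The vector \(\bz=\mathrm Z^{\mathsf T}\bl(t)\) solves \(\BB\bz=(u_y(t))_{y\in Y}\). Therefore \(\|\bz\|_1\gtrsim N\zeta\) and \(\|\bz\|_2^2\lesssim N\zeta^2\). By subadditivity of \(|\cdot|^p\) and \eqref{eq:flat},
\[
\Lambda_p(\bx)\ge\|\bl(t)\|_p^p\ge\|\bz\|_p^p\gtrsim N\zeta^p\asymp n^{1-p+p\theta}.
\]
\end{proof}

\end{document}
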